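\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\def\<{\langle}
\def\>{\rangle}
\def\A{\mathcal{A}}
\def\L{\mathcal{L}}
\def\F{\mathcal{F}}
\def\R{\mathbb{R}}
\def\bmin{\underline{\beta}}

\begin{document}
\title{Residual balancing in self-adaptive ADMM:\\ a $k^{-4/3}$ lower bound and when it is attained}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For problems with one strongly convex block, Tang and Toh proposed an ADMM whose penalty parameter may be chosen anywhere in a moving interval. The upper end of the interval gives the ergodic rate $O(1/k^2)$, but the strategy they recommend balances the primal and dual residuals. We show that this strategy loses the accelerated rate. Without proximal terms, and for all admissible values of the other parameters, its worst-case error on quadratic programs in the plane is $\Omega(k^{-4/3})$. It needs $\Omega(\delta^{-3/4})$ iterations to reach a KKT residual $\delta$. We then prove a matching $O(\delta^{-3/4})$ bound for general nonsmooth semi-strongly convex problems. This bound assumes a unit dual step-length, no proximal term in the first block, and at most one twentieth of the permitted growth of the squared penalty. Relative residuals must have denominators bounded away from zero. For a smooth strongly convex block with full row rank, the same parameters with absolute residuals and no proximal terms give a linear rate whose exact dependence on the condition number is $\kappa^{3/4}$.
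\end{abstract}

\noindent{\bf keywords:} Adaptive ADMM, Residual balancing, Semi-strongly convex, Lower bound

\section{Introduction}

\subsection{Adaptive ADMM}
This paper is concerned with the problem
\begin{equation}\label{prob}
\min\{f(y)+g(z)\mid By+Cz=b\},
\end{equation}
where $f$ and $g$ are closed proper convex functions on Euclidean spaces and $g$ is strongly convex with parameter $\sigma_g>0$. Such a problem is called semi-strongly convex. The speed of ADMM \cite{GM,GlM} depends heavily on its penalty parameter. The usual remedy is residual balancing \cite{HYW,Boyd}: raise the penalty when the primal residual dominates, and lower it when the dual residual dominates. Classical convergence proofs require the changes of the penalty to be summable \cite{HYW,LT}.

Tang and Toh \cite{TT} removed this requirement for \eqref{prob}. Their method, IADMM, converges for arbitrary choices of the penalty $\beta_k$ from an explicit interval. Its ergodic rate is $O(1/\sum_{i\le k}\beta_i)$. If the upper end of the interval is always taken, this is the rate $O(1/k^2)$ of Xu's accelerated ADMM \cite{Xu}. Tang and Toh find it better in practice to balance the residuals inside the interval, and this is the strategy that they implement. For this strategy their analysis gives the ergodic rate $O(1/k)$. It also shows that the squared residuals are summable, so a KKT residual $\delta$ is reached in $O(\delta^{-2})$ iterations. We ask how far these guarantees can be improved.

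\subsection{Lower bounds}
In Section~\ref{Sec-lower}, we construct quadratic programs in the plane on which the balancing strategy, without proximal terms, has error $\Omega(k^{-4/3})$. The bound holds for the KKT residual, and also for the infeasibility and objective error of every average of the iterates. It covers all admissible step-lengths and interval parameters, including the values and the relative residuals used in \cite{TT}. The examples are smooth in $z$. They show that the linear convergence proved in \cite[Theorem 3.9]{TT} can cost $\Omega(\kappa^{3/4})$ iterations per digit, where $\kappa$ is the condition number. A constant penalty tuned to the problem needs only $O(\sqrt\kappa)$ \cite{GB}.

Other weaknesses of residual balancing are known. Wohlberg \cite{W} showed that it is sensitive to scaling, and proposed relative residuals and an adjustable target ratio. Kang and Yang \cite{KY} described regions in semidefinite programming where the residuals hardly respond to the penalty. Our bound persists for every fixed target ratio. It does not follow from oracle lower bounds, which are of order $1/k^2$ under strong convexity \cite{OX}.

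\subsection{Matching upper bounds}
In Section~\ref{Sec-upper}, we show that the exponents cannot be improved. With step-length $\gamma=1$ and interval parameter $\epsilon\ge0.95$, the balancing strategy reaches a KKT residual $\delta$ in $O(\delta^{-3/4})$ iterations. No smoothness is needed. Relative residuals are allowed if their denominators stay away from zero. With absolute residuals and no proximal terms, we also obtain $O(\kappa^{3/4}\log(1/\delta))$ when $g$ is smooth and $C$ has full row rank. We do not prove these upper bounds for the values $\gamma=1.618$ and $\epsilon=10^{-4}$ used in the experiments of \cite{TT}.

The closest earlier rates concern a constant penalty. When it is small enough, the residuals on \eqref{prob} are $o(1/k)$ and this order is sharp \cite{DY}; see also \cite{ZAK}. For a penalty updated by online learning, Xiao and Razaviyayn \cite{XR} obtain $O(k^{-1/2})$ for the best squared residual, assuming bounded iterates but no strong convexity. We know of no earlier proof that residual balancing improves on the order $1/k$. For $\gamma=1$ and absolute residuals, we also show that a constant penalty cannot beat $\delta^{-3/4}$ in the worst case, even if it is tuned to $\delta$.

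The main difficulty is that each decrease of the penalty can enlarge the natural measure of the residual by a constant factor, and decreases may never stop. We deal with this by a Lyapunov function which keeps, as comparison points, all iterates at which the penalty was lowered.

\subsection{Organization of the paper}
Section~\ref{Sec-alg} recalls the algorithm. Sections~\ref{Sec-lower} and~\ref{Sec-upper} contain the lower and upper bounds, and Section~\ref{Sec-conc} concludes. The lemmas are proved in the appendix.

\section{Self-adaptive ADMM}\label{Sec-alg}

\subsection{Preliminaries}
Write $x=(y,z)$ and
$$\F(x)=f(y)+g(z),\qquad \A x=By+Cz,\qquad \L(x,\lambda)=\F(x)+\<\lambda,\A x-b\>.$$
We assume that \eqref{prob} has a KKT solution $(x^*,\lambda^*)$, that is, $\A x^*=b$ and $x^*$ minimizes $\L(\cdot,\lambda^*)$. We also assume that the subproblems below have solutions. Given $Q\succeq0$ with $M:=C^\top C+Q\ne0$, let
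$$\|z\|_M^2=\<z,Mz\>,\qquad \nu=\sigma_g/\lambda_{\max}(M).$$

\subsection{Algorithm statement}
We state IADMM without a proximal term in $y$, as in the experiments of \cite{TT}. We start the iterates at index $0$ and include the classical step-length $\gamma=1$.

\medskip
\noindent{\bf Algorithm 1} (IADMM). Choose $(z^0,\lambda^0)$, $\gamma\in[1,\frac{1+\sqrt5}2)$, $\epsilon,\tau\in(0,1)$ and $\beta_1\ge\bmin>0$. For $k=1,2,\dots$:
\begin{enumerate}
\item $y^k\in\arg\min_y\{f(y)+\<\lambda^{k-1},By\>+\frac{\beta_k}2\|By+Cz^{k-1}-b\|^2\}$;
\item $z^k=\arg\min_z\{g(z)+\<\lambda^{k-1},Cz\>+\frac{\beta_k}2\|By^k+Cz-b\|^2+\frac{\beta_k}2\|z-z^{k-1}\|_Q^2\}$;
\item $\lambda^k=\lambda^{k-1}+\gamma\beta_k(\A x^k-b)$;
\item choose $\beta_{k+1}\in\big[\max\{\bmin,\tau\beta_k\},\ \sqrt{\beta_k^2+(1-\epsilon)\nu\beta_k}\,\big]$.
\end{enumerate}

Put $r^k=\A x^k-b$ and $q^k=\beta_k(z^k-z^{k-1})$. The \emph{absolute residuals} are
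$$R_p^k=\|r^k\|,\qquad R_d^k=\|q^k\|_M.$$
They are the usual ones of \cite{Boyd} when $Q=0$ and $B=\pm I$. The \emph{relative residuals} of \cite[Section 5.2]{TT} are
\begin{gather*}
R_p^k=\frac{\|r^k\|}{\max\{\|By^k\|,\|Cz^k\|,\|b\|\}},\\
R_d^k=\max\left\{\frac{\|y^k-{\rm Prox}_f(y^k-B^\top\lambda^k)\|}{\max\{\|y^k\|,\|B^\top\lambda^k\|\}},\
\frac{\|z^k-{\rm Prox}_g(z^k-C^\top\lambda^k)\|}{\max\{\|z^k\|,\|C^\top\lambda^k\|\}}\right\}.
\end{gather*}
For either pair, the KKT residual and the stopping time are
$$R^k=\max\{R_p^k,R_d^k\},\qquad N(\delta)=\inf\{k\ge1:R^k\le\delta\}.$$
The balancing strategy of \cite{TT} is the following instance of Step 4, with $\tau=2/3$:
\begin{equation}\label{RB}
\beta_{k+1}=\begin{cases}
\sqrt{\beta_k^2+(1-\epsilon)\nu\beta_k}&\text{if }R_p^k>R_d^k,\\
\max\{\bmin,\beta_k/1.5\}&\text{if }R_p^k<R_d^k/10,\\
\beta_k&\text{otherwise.}
\end{cases}
\end{equation}

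\section{Lower bound analysis}\label{Sec-lower}

In this section $Q=0$. For $0<\theta\le1/12$, consider \eqref{prob} with $y,z\in\R^2$ and
\begin{equation}\label{ex}
\begin{gathered}
B=-I,\quad C=I,\quad b=0,\quad f=\text{the indicator function of }\{y:y_2=0\},\\
g(z)=\tfrac12(z_1-1)^2+\tfrac12(z_2/\theta-z_1+1)^2.
\end{gathered}
\end{equation}
The KKT solution is $y^*=z^*=(1,0)$, $\lambda^*=0$. The Hessian of $g$ has one eigenvalue in $[\frac12,1]$ and the other, $L_g$, in $[\theta^{-2},\theta^{-2}+2]$. The algorithm may use any valid $\sigma_g\ge\frac12$, so that $\kappa=L_g/\sigma_g\in[\theta^{-2},3\theta^{-2}]$.

\subsection{A useful lemma}
We use the coordinates
$$u_k=z_2^k/\theta-z_1^k+1,\qquad v_k=z_1^k-1-u_k,$$
in which $g(z^k)=\frac12(u_k+v_k)^2+\frac12u_k^2$ and $\nabla g(z^k)=(v_k,u_k/\theta)$. Put $e_k=u_{k-1}-u_k$, $\beta_0=0$ and $r^0=0$.

\begin{lem}\label{lem-ex}
Let $n\ge1$, $\theta n\le1/12$ and $\alpha=6\theta^2n$. Suppose that $u_0=\theta$, $0\le v_0\le2\alpha nu_0$ and $\lambda^0=-\nabla g(z^0)$. If $\beta_1,\dots,\beta_k\le n$, then
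\begin{gather}
r_2^k=\theta(2u_k+v_k),\qquad q_1^k=-v_k,\qquad \lambda^k=-(v_k,u_k/\theta)+(\gamma-1)\beta_kr^k,\label{ex1}\\
v_k=\frac{\beta_k}{1+\beta_k}(v_{k-1}+e_k),\qquad \beta_kr_1^k+(\gamma-1)\beta_{k-1}r_1^{k-1}=v_{k-1}-v_k,\label{ex2}\\
\theta^2\beta_ku_{k-1}\le e_k\le\alpha u_{k-1},\qquad 0\le v_k\le2\alpha nu_k.\label{ex3}
\end{gather}
\end{lem}

All these starting points satisfy $\|z^0-z^*\|+\|\lambda^0-\lambda^*\|\le2$.

\subsection{Lower bound for residual balancing}
The next theorem applies to every strategy in Step 4 which satisfies, for some constant $\chi\ge1$,
\begin{equation}\label{weak}
\beta_{k+1}>\beta_k\quad\Longrightarrow\quad R_d^k\le\chi R_p^k.
\end{equation}
Strategy \eqref{RB} does so with $\chi=1$.

\begin{theo}\label{lower}
Fix $\gamma,\epsilon,\tau,\bmin,\beta_1$ and $\chi$, and use either pair of residuals. There are $c,\theta_0>0$ such that the following holds for $\theta\le\theta_0$. Apply IADMM with $Q=0$ to \eqref{ex}, from $z^0=(1+\theta,2\theta^2)$ and $\lambda^0=(0,-1)$, with any strategy satisfying \eqref{weak}. Then for every $k\ge1$ and every convex combination $\bar x$ of $x^1,\dots,x^k$,
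$$\min\big\{R_p^k,\ \|\A\bar x-b\|,\ \F(\bar x)-\F(x^*)\big\}\ \ge\ \theta^2\exp(-c\,\theta^{3/2}k).$$
\end{theo}

\begin{proof}
Let $n=\lceil(40\chi/\theta)^{1/2}\rceil$. For small $\theta$, Lemma~\ref{lem-ex} applies with $v_0=0$, and $\beta_1\le n/2$. Asymptotic notation refers to $\theta\to0$ and is uniform in $k$. Note that $\alpha=O(\theta^{3/2})$ and $\alpha n=O(\theta)$.

Suppose that $\beta_1,\dots,\beta_k\le n$, and put $\zeta_j=\beta_j|r_1^j|/u_j$. Since $u_j\ge(1-\alpha)u_{j-1}$ and $(\gamma-1)/(1-\alpha)\le2/3$, we get from \eqref{ex2} that
\begin{equation}\label{zeta}
\zeta_j\le\tfrac23\zeta_{j-1}+|v_j-v_{j-1}|/u_j,\qquad 1\le j\le k.
\end{equation}
By \eqref{ex3} the last term is $O(\theta)$, so $\zeta_j=O(\theta)$. Now \eqref{ex1} and $u_k\le\theta$ show that $\beta_kr^k$ and $r^k$ are $o(1)$. Hence $y^k$ and $z^k$ equal $(1,0)+o(1)$, and $\|\lambda^k\|\le1+o(1)$. This gives the first fact.

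\smallskip
\noindent{\bf Fact 1.} If $\beta_1,\dots,\beta_k\le n$, all denominators of the relative residuals at iteration $k$ are $1+o(1)$.

\smallskip
\noindent{\bf Fact 2.} If $\theta$ is small enough, then $\beta_k\le n$ for all $k$.

\smallskip
To prove Fact 2, let $k$ be the first index with $\beta_{k+1}>n$. Step 4 gives $\beta_{j+1}\le\beta_j+\frac12$. Therefore $k>n$, and $\beta_j\ge n/2$ for $k-n<j\le k$. For these $j$, \eqref{ex2} and \eqref{ex3} give
$$v_j\ge\frac n{n+2}\Big(v_{j-1}+\frac{\theta^2n}2u_k\Big).$$
We iterate this $n$ times and use $(n/(n+2))^n\ge\exp(-2)$ to obtain
$$v_k\ge\tfrac12\exp(-2)\,\theta^2n^2u_k\ge2.7\chi\theta u_k.$$
For the same $j$ we have $|v_j-v_{j-1}|=|e_j-v_j/\beta_j|\le4\alpha u_{j-1}$. So \eqref{zeta} yields $\zeta_k=O(\theta(2/3)^n+\alpha)=o(\theta)$. By \eqref{ex1},
$$\|r^k\|=(2+o(1))\theta u_k,\qquad \min\{|q_1^k|,|\lambda_1^k|\}\ge(2.7\chi-o(1))\theta u_k.$$
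Since $\|y^k-{\rm Prox}_f(y^k+\lambda^k)\|=|\lambda_1^k|$, Fact 1 gives $R_d^k>\chi R_p^k$ for both pairs of residuals. This contradicts \eqref{weak} and proves Fact 2.

Thus Lemma~\ref{lem-ex} holds for all $k$, and $\theta(1-\alpha)^k\le u_k\le\theta$. The coordinates $(u,v)$ are affine in $z$, so at $\bar x$ they satisfy $u\ge u_k$ and $v\ge0$. Hence $\F(\bar x)-\F(x^*)\ge u_k^2$ and $\|\A\bar x-b\|\ge2\theta u_k$. By Fact 1, $R_p^k\ge\theta u_k$. All three quantities are at least $\theta^2(1-\alpha)^{2k}$.
\end{proof}

Taking $\theta=k^{-2/3}$, taking $\theta^2=3\delta$, or keeping $\theta$ fixed gives the three parts of the next corollary.

\begin{coro}\label{cor-lower}
In the setting of Theorem~\ref{lower} there is $c>0$ such that:
\begin{enumerate}
\item[(i)] for every large $k$, on some problem \eqref{ex}, every convex combination of $x^1,\dots,x^k$ has infeasibility and objective error at least $ck^{-4/3}$;
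\item[(ii)] for every small $\delta$, on some problem \eqref{ex}, $N(\delta)\ge c\,\delta^{-3/4}$;
\item[(iii)] on every problem \eqref{ex} with $\theta\le\theta_0$, $N(\delta)\ge c\,\kappa^{3/4}\log(1/(\kappa\delta))$ for all $\delta>0$.
\end{enumerate}
\end{coro}

\begin{rem}
Fact 2 explains the loss. The residuals are already balanced when the penalty has order $\kappa^{1/4}$, whereas the tuned penalty of \cite{GB} has order $\kappa^{1/2}$. The interval in Step 4 makes the penalty rise so slowly that it cannot pass this balance point before the dual residual reacts.
\end{rem}

\subsection{Lower bound for a constant penalty}
For comparison, we record what the same examples say about the traditional ADMM. The order $1/\delta$ for a penalty independent of $\delta$ is essentially known \cite{DY}.

\begin{prop}\label{const}
Let $\gamma=1$, $Q=0$ and use absolute residuals. There are absolute constants $c,\delta_0>0$ such that for all $\delta\le\delta_0$ and $\beta>0$, ADMM with $\beta_k\equiv\beta$ has
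$$N(\delta)\ge c\max\big\{\delta^{-3/4},\ ((1+\beta)\delta)^{-1}\big\}$$
on some problem with $C=I$, $\sigma_g=\frac12$ and $\|z^0-z^*\|+\|\lambda^0-\lambda^*\|\le2$.
\end{prop}

\begin{proof}
Use Lemma~\ref{lem-ex} with $n=\max\{1,\beta\}$ and $v_0=\theta^2\beta^2u_0$. By \eqref{ex2}, \eqref{ex3} and induction, $v_k\ge\theta^2\beta^2u_k$. Hence $R^k>\frac12\max\{\theta^2,\theta^3\beta^2\}$ for $k<1/(2\alpha)$.

If $\beta\le\delta^{-1/4}$, take $\theta^2=2\delta$ to get $N(\delta)\ge1/(24n\delta)$. If $\delta^{-1/4}<\beta\le\delta^{-3/4}$, take $\theta^3\beta^2=2\delta$ to get $N(\delta)\ge c\beta^{1/3}\delta^{-2/3}\ge c\delta^{-3/4}$. In both cases $\theta n\le1/12$ for small $\delta$. If $\beta>\delta^{-3/4}$, take the scalar problem with $f=0$, $g(z)=z^2/2$, constraint $y=z$, and $(z^0,\lambda^0)=(1,0)$. There $R_d^k=(\beta/(1+\beta))^k$, so $N(\delta)\ge\beta$.
\end{proof}

\section{Convergence rate analysis}\label{Sec-upper}

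In this section we return to the general problem \eqref{prob}, with any $Q\succeq0$, and assume
\begin{equation}\label{par}
\gamma=1,\qquad 0.95\le\epsilon<1,\qquad \tau=2/3.
\end{equation}
We write $X\lesssim Y$ if $X\le cY$, where $c$ depends only on $\epsilon$, $\bmin$, $\nu$ and the constant $\omega$ of \eqref{omega} below. In particular, $c$ does not depend on $\beta_1$. The size of the initial error is measured by
$$D=\|\lambda^1-\lambda^*\|+(1+\beta_1^2)(\|r^1\|+\|q^1\|_M).$$

Dividing $f$, $g$, the multipliers and the penalties by $\nu$ leaves $x^k$ unchanged. It changes $q^k$ and $D$ by factors bounded in terms of $\nu$. We therefore take $\nu=1$ in the lemmas and proofs, while $R_p^k$ and $R_d^k$ keep their original values. Define
\begin{gather*}
p_k=\|r^k\|^2,\qquad d_k=\|q^k\|_M^2,\qquad s_k=20(1+\beta_1^2)+\sum_{j=1}^k\beta_j,\\
\mu^k=\lambda^k-Cq^k,\qquad H_k(x)=2\big(\L(x,\mu^k)-\L(x^k,\mu^k)\big).
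\end{gather*}
Step 4 gives $\beta_{k+1}^2\le\beta_k^2+\beta_k/20$, and hence
\begin{equation}\label{growth}
\max\{\beta_k,\ \beta_k^2,\ \beta_{k+1}^2\}\le s_k/20.
\end{equation}

\subsection{Useful lemmas}
The lemmas hold for every choice in Step 4. Inequality \eqref{speed} is a variable-penalty form of the known monotonicity of the ADMM residual \cite{HY}. The idea of combining such monotonicity with a function value, as in Lemma~\ref{lem-sum}, appears for a constant penalty in \cite{DY}.

\begin{lem}\label{lem-step}
Let $x\in{\rm dom}\,\F$. Then $H_k(x)\ge-d_k$ for $k\ge1$, and for $k\ge2$,
\begin{gather}
\beta_k^2p_k+(1+2/\beta_k)d_k\le\beta_k^2p_{k-1}+d_{k-1},\label{speed}\\
H_k(x)-H_{k-1}(x)\le\beta_k\big(\|\A x-b\|^2-p_k\big)+\frac{d_{k-1}+d_k}{\beta_k}-\frac{d_k}{\beta_k^2}.\label{value}
\end{gather}
\end{lem}

\begin{lem}\label{lem-sum}
We have $\sum_{k\ge1}s_k(\beta_kp_k+d_k/\beta_k)\lesssim D^2$. Moreover, $D\le c(\|\lambda^0-\lambda^*\|+\|z^0-z^*\|_M)$ with $c$ depending only on $\beta_1$.
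\end{lem}

By \eqref{speed}, the quantity $p_k+d_k/\beta_k^2$ is nonincreasing as long as the penalty does not fall. When the penalty falls at iteration $i$, we remove part of the weight of this quantity and attach it to $p_i$. Inequality \eqref{value} with $x=x^i$ then lets us recover that weight gradually. Below, $a_k^i$ is the weight still attached to $p_i$ at iteration $k$, and $h_k^i$ is the rate of recovery.

Let $t_k=\min\{1,\beta_{k+1}^2/\beta_k^2\}\in[\frac49,1]$, $\ell_1=s_1$ and $\phi_1=s_1^2$. For $k=1,2,\dots$ and $1\le i<k$, define
\begin{gather*}
w_k^i=4\ell_i+\frac{s_{k-1}-s_i}5,\qquad h_k^i=\frac{a_{k-1}^i}{w_k^i+\beta_k},\qquad a_k^i=a_{k-1}^i-\beta_kh_k^i,\qquad h_k=\sum_{i<k}h_k^i,\\
\psi_k=s_k^2-\sum_{i<k}a_k^i,\qquad \pi_k=t_k\Big(1-\frac{(1-t_k)\beta_k^2}{10\ell_k}\Big),\qquad \phi_{k+1}=\pi_k\psi_k,\qquad a_k^k=(1-\pi_k)\psi_k,\\
\ell_{k+1}=\ell_k+\beta_k/9\ \text{ if }t_k=1,\qquad \ell_{k+1}=t_k^{2/3}\ell_k\ \text{ if }t_k<1.
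\end{gather*}
These numbers depend only on the penalties. By construction, $\psi_1=\phi_1$, $h_1=0$ and
\begin{equation}\label{mass}
\psi_k=\phi_k+\beta_kh_k+s_k^2-s_{k-1}^2,\qquad k\ge2.
\end{equation}

\begin{lem}\label{lem-w}
The numbers $\ell_k,\phi_k,\psi_k$ are positive, the numbers $a_k^i,h_k^i$ are nonnegative, and:
\begin{enumerate}
\item[(a)] $h_k/\phi_k+1/\ell_k\le1/(2\beta_k^2)$;
\item[(b)] $0\le h_k^i-h_{k+1}^i\le0.3\,h_k^i/\beta_k$ for $i<k$;
\item[(c)] $\sum_{k=1}^N\big(\beta_k+(1-t_k)\ell_k\big)\psi_k^{-1/3}\lesssim s_N^{1/3}$ for every $N$.
\end{enumerate}
\end{lem}

\subsection{An estimate for arbitrary penalty sequences}
The next theorem is the main step. It gives extra weight to the dual residual at iterations where the penalty falls. This is needed because one large dual residual triggers a decrease that takes about $\beta_k$ iterations to undo.

\begin{theo}\label{key}
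Assume \eqref{par}. For every choice of the penalties in Step 4 and every $N\ge1$,
$$\sum_{k=1}^N\big(1+(\beta_k-\beta_{k+1})_+\big)\,d_k^{1/4}\ \lesssim\ D^{1/2}s_N^{1/4}.$$
\end{theo}

\begin{proof}
Define
$$\Lambda_k=\phi_{k+1}p_k+\Big(\frac{\phi_{k+1}}{\beta_{k+1}^2}+\frac{h_{k+1}}{\beta_{k+1}}\Big)d_k+\sum_{i\le k}\big(a_k^ip_i+h_{k+1}^iH_k(x^i)\big).$$
Since $H_k\ge-d_k$, Lemma~\ref{lem-w}(a) gives $\Lambda_k\ge0$. Let $\Sigma_k$ be the part of the last sum with $i<k$, and put $V_k=p_k+(\beta_k^{-2}+0.85\beta_k^{-3})d_k$.

Let $k\ge2$. Multiply \eqref{speed} by $\phi_k/\beta_k^2$. For each $i<k$, multiply \eqref{value} with $x=x^i$ by $h_k^i$. Add these inequalities and use
$$h_k^iH_k(x^i)\ge h_{k+1}^iH_k(x^i)-0.3\,h_k^id_k/\beta_k,$$
which follows from Lemma~\ref{lem-w}(b). We obtain
\begin{align}
\Lambda_{k-1}&\ge(\phi_k+\beta_kh_k)p_k+\Big(\frac{\phi_k}{\beta_k^2}+\frac{2\phi_k}{\beta_k^3}-\frac{1.3h_k}{\beta_k}+\frac{h_k}{\beta_k^2}\Big)d_k+\Sigma_k\notag\\
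&\ge(\phi_k+\beta_kh_k)V_k+\Sigma_k.\label{L1}
\end{align}
In the last step the coefficients of $d_k$ differ by $1.15\phi_k/\beta_k^3-2.3h_k/\beta_k+0.15h_k/\beta_k^2$. This is nonnegative by Lemma~\ref{lem-w}(a).

Next let $k\ge1$. The definition of $\pi_k$, Lemma~\ref{lem-w}(a) and $\beta_{k+1}\ge\beta_k/1.5$ give
$$\frac{\phi_{k+1}}{\beta_{k+1}^2}\le\frac{\psi_k}{\beta_k^2}-\frac{(1-t_k)\psi_k}{10\ell_k},\qquad \frac{h_{k+1}}{\beta_{k+1}}\le\frac{0.75\,\psi_k}{\beta_k^3}.$$
Since $\phi_{k+1}+a_k^k=\psi_k$ and $H_k(x^k)=0$, it follows that
\begin{equation}\label{L2}
\psi_kV_k+\Sigma_k\ge\Lambda_k+\frac1{10}\Big(\frac1{\beta_k^3}+\frac{1-t_k}{\ell_k}\Big)\psi_kd_k.
\end{equation}
We combine \eqref{mass}, \eqref{L1} and \eqref{L2}, and sum over $k$. Using $\beta_k\ge\bmin$ and Lemma~\ref{lem-sum}, we get
\begin{equation}\label{L3}
\frac1{10}\sum_{k\ge1}\Big(\frac1{\beta_k^3}+\frac{1-t_k}{\ell_k}\Big)\psi_kd_k\le s_1^2V_1+2\sum_{k\ge2}s_k\beta_kV_k\lesssim D^2.
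\end{equation}
Finally, $(\beta_k-\beta_{k+1})_+\le(1-t_k)\beta_k\le(1-t_k)\ell_k^{1/2}$. H\"older's inequality, with all sums over $k\le N$, gives
\begin{align*}
\sum d_k^{1/4}&\le\Big(\sum\frac{\psi_kd_k}{\beta_k^3}\Big)^{1/4}\Big(\sum\beta_k\psi_k^{-1/3}\Big)^{3/4},\\
\sum(1-t_k)\ell_k^{1/2}d_k^{1/4}&\le\Big(\sum\frac{(1-t_k)\psi_kd_k}{\ell_k}\Big)^{1/4}\Big(\sum(1-t_k)\ell_k\psi_k^{-1/3}\Big)^{3/4}.
\end{align*}
The theorem follows from \eqref{L3} and Lemma~\ref{lem-w}(c).
\end{proof}

\subsection{Iteration complexity of $O(\delta^{-3/4})$}
We need only one property of the residuals: for some $\omega>0$ and all $k<N(\delta)$,
\begin{equation}\label{omega}
R_p^k\le\omega\|r^k\|,\qquad R_d^k\le\omega\|q^k\|_M.
\end{equation}
The absolute residuals satisfy this with $\omega=1$. The relative residuals satisfy it whenever their denominators are bounded below by a positive constant. Indeed, proximal mappings are nonexpansive, so the optimality conditions \eqref{opt} in the appendix bound the two numerators of $R_d^k$ by $\|B^\top Cq^k\|$ and $\|Qq^k\|$.

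\begin{theo}\label{upper}
Assume \eqref{par} and \eqref{omega}. Then IADMM with strategy \eqref{RB} satisfies
$$N(\delta)\lesssim\big(1+\beta_1^2+D/\delta\big)^{3/4}.$$
\end{theo}

\begin{proof}
Suppose that $R^k>\delta$ for all $k\le N$. Let $U$ be the set of $k\le N$ with $R_p^k>R_d^k$, and let $W$ be the set of $k\le N$ with $\beta_{k+1}=\beta_k/1.5$.

We first bound $s_N$. If $k\le N$ is not in $W$, then \eqref{RB} leaves two cases. Either $R_p^k>\delta/10$, or $R_d^k>\delta$ and $\beta_k\le1.5\bmin$. In both cases $\beta_k\delta^2\lesssim\beta_kp_k+d_k/\beta_k$. By Lemma~\ref{lem-sum},
$$\sum_{k\le N,\ k\notin W}s_k\beta_k\lesssim D^2/\delta^2.$$
Consider a maximal run $j+1,\dots,j'$ of indices in $W\setminus\{1\}$. Its penalties decrease geometrically, so their sum is at most $3\beta_{j+1}\lesssim\beta_j$. Hence the sum of $s_k\beta_k$ over the run is $\lesssim s_j\beta_j$, where $j=1$ or $j\notin W$. Since $s_N^2\le s_1^2+2\sum_{k=2}^Ns_k\beta_k$, we obtain
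\begin{equation}\label{sN}
s_N\lesssim1+\beta_1^2+D/\delta.
\end{equation}

For $k\le N$ outside $U$ we have $R_d^k>\delta$, so $\delta^2\lesssim d_k$. All decreases of the penalty occur at such indices. Theorem~\ref{key} therefore gives
$$N-|U|+\sum_{k=1}^N(\beta_k-\beta_{k+1})_+\lesssim(D/\delta)^{1/2}s_N^{1/4}.$$
Each $k\in U$ raises the penalty by at least the positive constant $(\bmin^2+(1-\epsilon)\bmin)^{1/2}-\bmin$. Thus $|U|\lesssim\beta_{N+1}+\sum_{k\le N}(\beta_k-\beta_{k+1})_+$. By \eqref{growth}, we conclude that $N\lesssim s_N^{1/2}+(D/\delta)^{1/2}s_N^{1/4}$. Now apply \eqref{sN}.
\end{proof}

\begin{rem}
In Theorem~\ref{lower} we may take $\nu=\frac12$, and $\omega$ and the initial distance are bounded uniformly in $\theta$. So under \eqref{par} and \eqref{omega}, the worst-case complexity of \eqref{RB} from a starting point within distance $2$ is $\Theta(\delta^{-3/4})$. This concerns the first iterate that passes the stopping test. We do not claim a bound for every later iterate.
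\end{rem}

\subsection{Linear convergence}
Theorem 3.9 of \cite{TT} assumes that the penalties are bounded. Under the hypotheses below they are bounded automatically, and the exponent in Corollary~\ref{cor-lower}(iii) is attained.

\begin{theo}\label{linear}
Assume \eqref{par} and $Q=0$, and use \eqref{RB} with absolute residuals. Suppose that $\nabla g$ is $L_g$-Lipschitz and $C$ has full row rank. Put
$$\kappa=\frac{L_g\lambda_{\max}(CC^\top)}{\sigma_g\lambda_{\min}(CC^\top)}.$$
Then $\beta_k\le c\sqrt\kappa$ for all $k$, and $N(\delta)\le c\,\kappa^{3/4}\log(2R^1/\delta)$ for $0<\delta\le R^1$. Here $c$ depends only on $\epsilon,\bmin,\beta_1$ and $\nu$.
\end{theo}

\begin{proof}
In this proof the constants may depend on $\beta_1$. We have $C^\top\lambda^k=-\nabla g(z^k)$ for $k\ge1$, and the same relation holds at the KKT solution. For two pairs with this relation, strong monotonicity and cocoercivity of $\nabla g$ give (recall $\nu=1$)
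\begin{equation}\label{coco}
-\<\lambda-\lambda',C(z-z')\>\ge\max\big\{\|C(z-z')\|^2,\ \|\lambda-\lambda'\|^2/\kappa\big\}.
\end{equation}
Applied to consecutive iterates, this gives $\beta_k^2\|r^k\|\le\kappa\|q^k\|_M$ for $k\ge2$. So for $k\ge2$ the penalty is raised only when $\beta_k^2\lesssim\kappa$. This proves the first claim.

Let $l=\lambda^k-\lambda^*$, $\xi=C(z^k-z^*)$ and $X=(-\<l,\xi\>)^{1/2}$. By \eqref{opt} and the monotonicity of $\partial f$, we have $\<l-Cq^k,r^k-\xi\>\le0$. With $\eta=\max\{\|r^k\|,\|q^k\|_M\}$, this and \eqref{coco} give $X^2\le2\sqrt\kappa X\eta+\eta^2$. Hence $\|l\|\le\sqrt\kappa X\le3\kappa\eta$.

Now regard iteration $k$ as the first iteration of a new run. For this run $D\lesssim\kappa R^k$, and the squared initial penalty is $\lesssim\kappa$. By Theorem~\ref{upper}, a residual at most $R^k/2$ appears within $O(\kappa^{3/4})$ iterations. Repeating this argument proves the second claim.
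\end{proof}

\section{Conclusion}\label{Sec-conc}
The guarantee for the balancing strategy of \cite{TT} cannot be improved beyond $k^{-4/3}$, or beyond $\kappa^{3/4}$ iterations per digit in the smooth case. For the KKT stopping test, both exponents are attained under the assumptions of Theorems~\ref{upper} and~\ref{linear}, which include $\gamma=1$ and $\epsilon\ge0.95$. We have not optimized the value $0.95$. It remains open whether the upper bounds extend to $\gamma>1$ or to small $\epsilon$, where the worst case might be slower still.

\appendix
\section{Proof details}

\subsection{Proof of Lemma~\ref{lem-ex}}
Put $\hat\lambda^k=\lambda^{k-1}+\beta_kr^k$ and $\hat\lambda^0=\lambda^0$. Step 2 gives $\hat\lambda^k=-\nabla g(z^k)=-(v_k,u_k/\theta)$. Step 1 gives $y_2^k=0$ and $\lambda_1^{k-1}+\beta_k(z_1^{k-1}-y_1^k)=0$, that is, $\hat\lambda_1^k=q_1^k$. Together with Step 3, this proves \eqref{ex1} and
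\begin{equation}\label{hat}
\hat\lambda^k-\hat\lambda^{k-1}=\beta_kr^k+(\gamma-1)\beta_{k-1}r^{k-1}.
\end{equation}
Since $z_1^k=1+u_k+v_k$, the relation $q_1^k=-v_k$ is the first identity of \eqref{ex2}. The second identity is the first component of \eqref{hat}. Let $a=\beta_k/(1+\beta_k)$. The second component of \eqref{hat} becomes
$$\big(1+(2-a)\theta^2\beta_k\big)e_k=\theta^2\big[\beta_k(2u_{k-1}+av_{k-1})+(\gamma-1)\beta_{k-1}(2u_{k-1}+v_{k-1})\big].$$

We prove \eqref{ex3} by induction. Note that $\alpha\le\alpha n\le1/24$, so $0\le v_{k-1}\le u_{k-1}$. The factor multiplying $e_k$ lies in $[1,2]$, and the bracket lies between $2\beta_ku_{k-1}$ and $6nu_{k-1}$. This gives the bounds on $e_k$. Then \eqref{ex2} gives
$$0\le v_k\le\frac n{n+1}(2n+1)\alpha u_{k-1}=2\alpha n\Big(1-\frac1{2n+2}\Big)u_{k-1}\le2\alpha n(1-\alpha)u_{k-1}\le2\alpha nu_k.$$
This completes the induction. \qed

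\subsection{Proof of Lemma~\ref{lem-step}}
For $\gamma=1$, the optimality conditions of Steps 1 and 2 are
\begin{equation}\label{opt}
-B^\top\mu^k\in\partial f(y^k),\qquad -C^\top\lambda^k-Qq^k=-C^\top\mu^k-Mq^k\in\partial g(z^k).
\end{equation}
Since $\nu=1$, we have $\sigma_gI\succeq M$. Therefore
\begin{equation}\label{sub}
H_k(x)\ge-2\<Mq^k,z-z^k\>+\|z-z^k\|_M^2\ge-d_k.
\end{equation}
Let $k\ge2$, and let $\Delta$ denote the value at $k$ minus the value at $k-1$. Then $\Delta z=q^k/\beta_k$ and $\Delta\mu=\beta_kr^k-C\Delta q$. Adding the first inequality of \eqref{sub} for $H_k(x^{k-1})$ and for $H_{k-1}(x^k)$ gives
$$\<\Delta\mu,\Delta r\>+\<M\Delta q,q^k\>/\beta_k+d_k/\beta_k^2\le0.$$
After multiplication by $2\beta_k$, this reads
$$\beta_k^2\Delta p+\Delta d+\|\beta_k\Delta r-C\Delta q\|^2+\|\Delta q\|_Q^2+2d_k/\beta_k\le0,$$
which proves \eqref{speed}. Next, with $\rho=\A x-b$, we have the identity
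$$H_k(x)-H_{k-1}(x)=2\<\Delta\mu,\rho-r^k\>-H_{k-1}(x^k).$$
Its two terms satisfy
\begin{align*}
2\<\Delta\mu,\rho-r^k\>&=\beta_k\big(\|\rho\|^2-p_k-\|\rho-r^k\|^2\big)-2\<C\Delta q,\rho-r^k\>\\
&\le\beta_k(\|\rho\|^2-p_k)+\|\Delta q\|_M^2/\beta_k,\\
-H_{k-1}(x^k)&\le2\<Mq^{k-1},q^k\>/\beta_k-d_k/\beta_k^2.
\end{align*}
Their sum is \eqref{value}. \qed

\subsection{Proof of Lemma~\ref{lem-sum}}
Let $E_k=\|\lambda^k-\lambda^*\|^2$. Since $\L(x^k,\lambda^*)\ge\F(x^*)$, for $k\ge1$ we have
\begin{equation}\label{tel}
\begin{aligned}
\beta_kH_k(x^*)\le2\beta_k\<\lambda^*-\mu^k,r^k\>&=E_{k-1}-E_k-\beta_k^2p_k+2\beta_k\<Cq^k,r^k\>\\
&\le E_{k-1}-E_k+d_k.
\end{aligned}
\end{equation}
Put $G_k=\beta_k^2p_k+d_k+\frac12H_k(x^*)\ge0$ and $Z_k=\frac12\beta_kp_k+\frac32d_k/\beta_k$. Add \eqref{speed} to one half of \eqref{value} with $x=x^*$. Using $\beta_k^2-\beta_{k-1}^2\le\beta_{k-1}/20$ and $\beta_k\ge\beta_{k-1}/1.5$, we get
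$$G_k-G_{k-1}\le\tfrac12Z_{k-1}-Z_k,\qquad k\ge2.$$
By \eqref{tel} and \eqref{growth},
$$\beta_kG_k\le\big(2\beta_k^2+\tfrac13\beta_k\big)Z_k+\tfrac12(E_{k-1}-E_k)\le\tfrac7{60}s_kZ_k+\tfrac12(E_{k-1}-E_k).$$
Since $s_{k-1}\ge\frac{19}{20}s_k$, the last two inequalities give
$$s_kG_k-s_{k-1}G_{k-1}\le\tfrac12s_{k-1}Z_{k-1}-\tfrac56s_kZ_k+\tfrac12(E_{k-1}-E_k).$$
Summation yields $\frac13\sum_{k\ge2}s_kZ_k\le s_1G_1+\frac12s_1Z_1+\frac12E_1$. Each term on the right is $\lesssim D^2$, because $H_1(x^*)\le2\|\mu^1-\lambda^*\|\|r^1\|$ and $\beta_1\ge\bmin$. This proves the first claim.

For the second claim, \eqref{sub} gives
$$\beta_1H_1(x^*)\ge\beta_1^2\big(\|z^1-z^*\|_M^2-\|z^0-z^*\|_M^2\big)+d_1.$$
With \eqref{tel}, this shows that $E_1+\beta_1^2\|z^1-z^*\|_M^2\le E_0+\beta_1^2\|z^0-z^*\|_M^2$. The bound on $D$ follows from $\beta_1r^1=\lambda^1-\lambda^0$ and $q^1=\beta_1(z^1-z^0)$. \qed

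\subsection{Proof of Lemma~\ref{lem-w}}
For $i<k$, the definitions give $a_k^i=w_k^ih_k^i$ and $w_{k+1}^i=w_k^i+\beta_k/5$. Hence
\begin{equation}\label{kern}
h_k^i-h_{k+1}^i=\frac{\beta_k/5+\beta_{k+1}}{w_{k+1}^i+\beta_{k+1}}\,h_k^i,\qquad
a_{k-1}^iw_k^i-a_k^iw_{k+1}^i=\tfrac45\beta_ka_k^i.
\end{equation}

(a) We prove (a) and the sign conditions together by induction. They hold for $k=1$. Suppose they hold up to $k$. Then $\beta_k^2/\ell_k\le\frac12$, so by concavity of $t^{1/20}$,
\begin{equation}\label{pi}
t_k^{21/20}\le t_k\big(1-\tfrac1{20}(1-t_k)\big)\le\pi_k\le t_k.
\end{equation}
With \eqref{mass}, this gives the sign conditions at $k+1$.

Suppose that $t_k=1$. Then $h_{k+1}\le h_k$ and $\phi_{k+1}\ge\phi_k+\beta_kh_k$. The function $\Pi(X,Y)=(1/X+1/Y)^{-1}$, with $\Pi(\infty,Y)=Y$, is increasing, concave and positively homogeneous. It is therefore superadditive, and
$$\Pi\Big(\frac{\phi_{k+1}}{h_{k+1}},\ell_{k+1}\Big)\ge\Pi\Big(\frac{\phi_k}{h_k},\ell_k\Big)+\Pi\Big(\beta_k,\frac{\beta_k}9\Big)\ge2\beta_k^2+\frac{\beta_k}{10}\ge2\beta_{k+1}^2.$$

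Suppose that $t=t_k<1$. Then $h_{k+1}\le h_k+(1-\pi_k)\psi_k/(4\ell_k)$ and $\psi_k\ge\phi_k$. By \eqref{pi}, we have $1-\pi_k\le\frac{21}{20}(1-t)$ and $\pi_kt^{-2/3}\le t^{1/3}\le1-\frac13(1-t)$. Since $\frac13-\frac{21}{80}\ge\frac1{20}$,
$$\pi_k\Big(\frac{h_{k+1}}{\phi_{k+1}}+\frac1{\ell_{k+1}}\Big)
\le\frac1{2\beta_k^2}+\frac1{\ell_k}\Big(\frac{1-\pi_k}4+\pi_kt^{-2/3}-1\Big)
\le\frac1{2\beta_k^2}-\frac{1-t}{20\ell_k}=\frac{\pi_k}{2\beta_{k+1}^2}.$$

(b) If $t_i=1$, then all $h_k^i$ vanish. Otherwise $\beta_{i+1}^2\le\beta_i^2\le\ell_i$. So for $k>i$,
$$4\beta_k^2\le4\beta_{i+1}^2+(s_{k-1}-s_i)/5\le w_k^i.$$
Thus $w_{k+1}^i\ge4\max\{\beta_k,\beta_{k+1}\}^2$, and (b) follows from the first identity in \eqref{kern}.

(c) Define
$$Y_k=\ell_k\psi_k^{-1/3},\qquad S=\sum_{k=1}^N\beta_k\psi_k^{-1/3},\qquad T=\sum_{k=1}^N\big(1-t_k^{19/60}\big)Y_k.$$
We have $\psi_{k+1}\ge\pi_k\psi_k$. So $Y_{k+1}\le Y_k+\frac19\beta_k\psi_k^{-1/3}$ if $t_k=1$. By \eqref{pi}, $Y_{k+1}\le t_k^{19/60}Y_k$ if $t_k<1$. Summing these gives
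\begin{equation}\label{T}
T\le s_1^{1/3}+S/9.
\end{equation}

For $i\le k$, let $X_k^i=s_k^2-\sum_{j<i}a_k^j$. Then $X_k^1=s_k^2$, $X_k^k=\psi_k$ and $X_k^i\ge X_i^i=\psi_i$. The function $(X-a)^{-1/3}-X^{-1/3}$ is nonincreasing in $X$, convex in $a$, and zero at $a=0$. Hence, for $i<k$ with $t_i<1$,
$$(X_k^{i+1})^{-1/3}-(X_k^i)^{-1/3}\le\frac{a_k^i}{a_i^i}\big(\pi_i^{-1/3}-1\big)\psi_i^{-1/3}.$$
For $t_i=1$ the left side is zero. We multiply by $\beta_k$ and sum over $i<k\le N$. The second identity in \eqref{kern} gives $\sum_{k>i}\beta_ka_k^i\le5\ell_ia_i^i$. Also $\sum_{k\le N}\beta_ks_k^{-2/3}\le3s_N^{1/3}$. Therefore
$$S\le3s_N^{1/3}+5\sum_{i=1}^N\big(\pi_i^{-1/3}-1\big)Y_i.$$
By \eqref{pi}, $t_i\ge\frac49$ and Bernoulli's inequality,
$$\pi_i^{-1/3}-1\le t_i^{-21/60}\big(1-t_i^{21/60}\big)\le\big(\tfrac94\big)^{7/20}\tfrac{21}{19}\big(1-t_i^{19/60}\big)\le\tfrac32\big(1-t_i^{19/60}\big).$$
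Thus $S\le3s_N^{1/3}+\frac{15}2T$. With \eqref{T}, this gives $S\le63s_N^{1/3}$ and $T\le8s_N^{1/3}$. Since $1-t\le\frac{60}{19}(1-t^{19/60})$ on $[0,1]$, part (c) follows. \qed

\end{document}
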